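# Linear feedback dominates adaptive control under small parametric uncertainty and two-moment noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic model predictive control is often designed from the mean and covariance of the noise sequence alone, with unknown parameters handled robustly by linear feedback. It is natural to expect that learning the parameters would improve the resulting guarantees. We prove that, for quadratic guarantees and sufficiently small uncertainty, it cannot. We consider state-feedback regulation with a positive definite quadratic cost and time-averaged second-moment constraints, each evaluated in the worst case over all noise laws with the given moments. We assume a nominal input matrix of full column rank and a strictly feasible stabilizing gain. The noise is either uncorrelated, or has exponentially decaying correlations that satisfy an invertibility condition. Below an uncertainty radius that does not depend on the horizon, every feasible causal controller, however nonlinear or randomized, is matched by one feasible linear controller at all parameter values simultaneously. For stationary noise and long-run average cost, the linear controller can be chosen time-invariant, and it meets the constraints at every time-step. This dual control problem therefore reduces exactly to constrained robust $H_2$ synthesis. Two examples show that the conclusion fails for large uncertainty, and for uniformly square integrable noise.

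## I. Introduction

A stochastic model predictive control (MPC) scheme has to certify constraints despite limited knowledge of both the plant and the noise. Arcari, Iannelli, Carron and Zeilinger [1] do so for linear systems whose parameters lie in a bounded set, using only two moments of a possibly correlated noise sequence. Building on indirect feedback [2], they fix a linear gain, bound the error variance over the parameter set, and tighten the constraints through Chebyshev's inequality. Their average performance bound, stated for i.i.d. noise, contains a term quadratic in the diameter of that set. They leave the integration of online learning for future work. This raises a basic question: with two moments as the only information on the noise, how much better can the guarantees of an adaptive controller be?

Results under other noise models suggest a substantial gain. For i.i.d. Gaussian noise, adaptive controllers reach the known-model cost with $\tilde O(\sqrt T)$ regret, without constraints [3] and, relative to linear policies, with chance constraints [4]. For adversarial disturbances, nonlinear controllers handle parameter sets that defeat linear ones [5], [6], and exact minimax solutions have been found for particular model classes [7]–[9]. In general an optimal controller has to trade regulation against probing [10], and is not expected to be linear.

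We show that the two-moment model has the opposite answer. Under Assumptions 1 and 2 below, and for an uncertainty radius below a horizon-independent threshold, take any causal controller that meets time-averaged second-moment constraints. Then one linear controller meets the same constraints, and its worst-case expected cost is no larger at any parameter value (Theorem 1). There is no remainder term, and the constraints may be active. Since the comparison holds parameter by parameter, it covers worst-case cost, Bayesian averages and minimax regret at once. In the stationary case a time-invariant controller suffices (Theorem 2).

The proof constructs least favourable noise from decaying bursts. Within a burst, a small conditional bias cancels the value of whatever can be inferred passively, and the decay makes probing cost more than it returns. A fixed-point argument tunes the bursts so that together they have exactly the prescribed covariance. The resulting laws place their variance on rare events, and Section V shows that this feature is essential.

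The closest results establish optimality of linear or affine policies under distributional ambiguity when the dynamics are known [11], including temporally correlated noise [12]. Affine optimality is also known for affine rewards and coefficients redrawn at each step [13]. In these settings there is no constant unknown plant parameter to learn. Nonlinear feedback is likewise known to offer no advantage against certain classes of dynamic uncertainty [14], [15]. In [16], a disturbance is constructed that misleads one particular adaptive controller. Here the unknown parameter is real and constant, the noise is independent of the controller's randomization, and all causal controllers are covered.

Section II states the problem, and Section III constructs the noise. Section IV contains the main theorems. Section V gives the two examples.

### Notation

We write $|\cdot|$ for the Euclidean norm, $|z|_M^2=z^\top Mz$, and $\|\cdot\|$, $\|\cdot\|_F$ for the spectral and Frobenius norms. Signals are stacked over the times $0,\dots,T-1$, and $y_{<r}$ is the part of $y$ before time $r$. Matrices acting on signals have blocks $X_{rj}$, and "triangular" always refers to blocks. The strictly lower triangular part of $X$ is $[X]_<$. Stage weights act blockwise.

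## II. Problem formulation

Consider
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_0=0,\tag{1}$$
with $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$. The unknown parameter $\theta=[A\ B]$ lies in a set $\Theta$. This is any subset of the ball $\|\theta-\theta_0\|\le\delta$, where $\theta_0=[A_0\ B_0]$ and $\delta>0$.

The noise sequence has mean zero and covariance $FF^\top$, with $F$ lower triangular and invertible. Thus $w=F\xi$, and a law is *admissible* if $\mathbb E\xi=0$ and $\mathbb E\xi\xi^\top=I$.

A *controller* $\pi$ chooses $u_k$ as a Borel function of $x_0,\dots,x_k$ and of a random seed independent of the noise. It is *linear* if $u_k=\sum_{j\le k}K_{kj}x_j$ with deterministic gains.

Let $z_k=(u_k,x_{k+1})$ and $M_l=\operatorname{diag}(R_l,Q_l)$ for $l=0,\dots,q$. The cost weight satisfies $M_0\succ0$, and the constraint weights satisfy $M_1,\dots,M_q\succeq0$. Define
$$J_l(\pi,\theta)=\sup_{\text{admissible laws}}\ \mathbb E\sum_{k=0}^{T-1}|z_k|^2_{M_l}.\tag{2}$$
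The controller is *feasible* if
$$J_l(\pi,\theta)\le T,\qquad l=1,\dots,q,\quad\theta\in\Theta.\tag{3}$$
This is implied by the pointwise constraints
$$\mathbb E|z_k|^2_{M_l}\le1\quad\text{for all }k,\ l\ge1,\ \theta\in\Theta\text{ and all admissible laws}.\tag{4}$$
For example, with $R_l=0$ and $Q_l=ff^\top/(1-p)$, condition (4) gives $\Pr(f^\top x_k\le1)\ge p$. This is the half-space tightening of [1] with the nominal state at the origin. Input constraints are analogous.

**Assumption 1** *(Strictly feasible gain).* The matrix $B_0$ has full column rank. There are $c_K,\gamma>0$ and a gain $K$ such that $A_0+B_0K$ is Schur stable and, under $\theta_0$ and $u_k=Kx_k$,
$$\mathbb E|z_k|_{M_0}^2\le c_K,\qquad \mathbb E|z_k|_{M_l}^2\le1-\gamma\quad\text{for all }k\text{ and }l\ge1.$$

Put $\bar\lambda=4c_K/\gamma$. Consider a weight $\operatorname{diag}(R,Q)=M_0+\sum_{l\ge1}\lambda_lM_l$ with $\lambda_l\ge0$ and $\sum_l\lambda_l\le\bar\lambda$. Its nominal Riccati recursion, started from $P_T=Q$, is
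$$\begin{aligned}S_k&=R+B_0^\top P_{k+1}B_0,&K_k&=-S_k^{-1}B_0^\top P_{k+1}A_0,\\ \Phi_k&=A_0+B_0K_k,&P_k&=Q+K_k^\top RK_k+\Phi_k^\top P_{k+1}\Phi_k.\end{aligned}\tag{5}$$
Let $\Phi_{k,j}=\Phi_{k-1}\cdots\Phi_j$, with $\Phi_{j,j}=I$, and
$$\Psi_t=\sum_{k=t}^{T-1}\Phi_{k+1,t+1}^\top P_{k+1}F_{kt}.\tag{6}$$

**Assumption 2** *(Noise correlations).* There are $c_F>0$ and $\rho_0\in(0,1)$ such that $\|F_{kt}\|$ and $\|(F^{-1})_{kt}\|$ are at most $c_F\rho_0^{k-t}$ for $k\ge t$. For each of the above weights, every $\Psi_t$ is invertible and $\|\Psi_t^{-1}\|\le c_F$.

**Remark 1 (When Assumption 2 holds).** For uncorrelated noise with covariance $\Sigma_w\succ0$ it always holds, since $\Psi_t=P_{t+1}\Sigma_w^{1/2}$. The condition on $\Psi_t$ also holds whenever $F_{kt}=f_{k-t}F_0$, with scalars $f_0=1$ and $\sum_{j\ge1}|f_j|<1$. Indeed, both $P_{k+1}$ and $\Phi_{k+1,t+1}^\top P_{k+1}\Phi_{k+1,t+1}$ are $\preceq P_{t+1}$. Hence $P_{t+1}^{-1/2}\Psi_tF_0^{-1}P_{t+1}^{-1/2}$ is within $\sum_{j\ge1}|f_j|$ of the identity.

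We call $A_0,B_0,K,M_0,\dots,M_q,c_K,\gamma,c_F,\rho_0$ the *data*. Positive constants $c,C$ depend only on the data and may change between occurrences. The phrase "for small $\delta$" refers to a threshold with the same dependence. Constants $C_T$ may also depend on $T$.

## III. Construction of least favourable noise

Comparison with the gain $K$ gives $cI\preceq P_k\preceq CI$ in (5). Hence $\Phi_k^\top P_{k+1}\Phi_k\preceq(1-c)P_k$, and $\|\Phi_{k,j}\|\le C\rho_1^{k-j}$ for some $\rho_1<1$ depending only on the data. Fix $\rho<1$ larger than $\rho_0$, $\rho_1$ and the spectral radius of $A_0+B_0K$. Set
$$\omega(k)=\frac{\rho^{|k|}}{(1+|k|)^2},\qquad \|X\|_\omega=\max_{r,j}\frac{\|X_{rj}\|}{\omega(r-j)}.$$
Norms of this type are standard [17]. The convolution bound $\omega*\omega\le C\omega$ gives $\|XY\|_\omega\le C\|X\|_\omega\|Y\|_\omega$. Also $\|X\|\le C\|X\|_\omega$, and neither transposition nor triangular truncation increases $\|\cdot\|_\omega$. For matrices, $X=O(a)$ means $\|X\|_\omega\le Ca$. Throughout this section $\delta$ is small.

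### A. Linear controllers and deviations

The controller can compute the residual
$$\hat y=F^{-1}\,[x_{k+1}-A_0x_k-B_0u_k]_{k=0}^{T-1}.$$
Given the seed, $x_0,\dots,x_k$ and $\hat y_{<k}$ determine each other through maps that do not involve $\theta$. By (1),
$$\hat y=\xi+\Delta_\theta z,\qquad \Delta_\theta z=F^{-1}[(A-A_0)x_k+(B-B_0)u_k]_k,\tag{7}$$
where $\Delta_\theta=O(\delta)$ is lower triangular.

As in system level synthesis [18], we identify a linear controller with the matrix $Z$ for which $z=Z\hat y$. These matrices form an affine set, $\Delta_\theta Z$ is strictly lower triangular, and
$$J_l(Z,\theta)=\|M_l^{1/2}Z(I-\Delta_\theta Z)^{-1}\|_F^2.\tag{8}$$

Fix finitely many *scenarios* $i=(\theta_i,l_i)$, with probabilities $\mu_i$. Assume that those with $l_i=0$ have total probability at least $1/(1+\bar\lambda)$. Write $M^i=M_{l_i}$, $\Delta_i=\Delta_{\theta_i}$ and $\bar M=\sum_i\mu_iM^i$. Then $\bar M$ is one of the weights in Assumption 2, multiplied by a factor in $[1/(1+\bar\lambda),1]$. From now on, (5) and (6) refer to $\bar M$.

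With $v_k=u_k-K_kx_k$, the nominal dynamics give $z=Z^0\hat y+Hv$, where $Z^0,H=O(1)$ are lower triangular. Completing squares, with $\hat w=F\hat y$,
$$|z|_{\bar M}^2=\sum_k\Big(|v_k|_{S_k}^2+2\hat w_k^\top P_{k+1}(\Phi_kx_k+B_0v_k)+|\hat w_k|_{P_{k+1}}^2\Big).$$
Comparing coefficients yields
$$H^\top\bar MH=S:=\operatorname{diag}(S_k),\qquad H^\top\bar MZ^0=GF,\tag{9}$$
where $G$ is upper triangular with $G_{jk}=B_0^\top\Phi_{k+1,j+1}^\top P_{k+1}$.

Let $U=GF-[GF]_<$. Its blocks are $U_{jt}=B_0^\top\Phi_{t+1,j+1}^\top\Psi_t$. Equivalently,
$$(Uy)_j=B_0^\top\varphi_j,\qquad \varphi_j=\Psi_jy_j+\Phi_{j+1}^\top\varphi_{j+1},\qquad\varphi_T=0.$$
To solve $Uy=g$, take $\varphi_j=B_0(B_0^\top B_0)^{-1}g_j$ and invert $\Psi_j$. Thus $U$ has a right inverse that is $O(1)$.

Let $N$ be lower triangular with $\|N\|_\omega\le\delta^{1/2}$. It defines the linear controller $v=L\hat y$, where
$$L=-S^{-1}\big([GF]_<+[UN]_<(I+N)^{-1}\big),\qquad Z=Z^0+HL=O(1).$$
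By (9),
$$H^\top\bar MZ(I+N)=U(I+N)-[UN]_<=:U_N.\tag{10}$$
The matrix $U_N=U+O(\delta^{1/2})$ is upper triangular. By a Neumann series it has a right inverse $U_N^\dagger=O(1)$ that is continuous in $N$.

Any other controller is described by its *deviation* $d=v-L\hat y$, where $d_r$ is a function of the seed and $\hat y_{<r}$. In scenario $i$, put $y=(I-\Delta_iZ)^{-1}\xi$. Then (7) gives
$$\hat y=y+E_id,\qquad z=Zy+H_id,\tag{11}$$
with the lower triangular matrices
$$E_i=(I-\Delta_iZ)^{-1}\Delta_iH=O(\delta),\qquad H_i=H+ZE_i.$$
The term of $|z|_{M^i}^2$ that is linear in $d$ equals $2d^\top g$, where $g=H_i^\top M^iZy$. We now design noise for which $g$ cannot be predicted from the past of $y$.

### B. Noise bursts

Choose lower triangular matrices $N_i$ with $\|N_i\|_\omega\le\delta^{3/4}$ and $\sum_i\mu_iN_i=0$. There is one burst for each pair $0\le s\le t<T$, with weight $a_{st}=(1+t-s)^{-2}$. Define
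$$\chi_r=\sum_{s\le r}\ \sum_{t=s}^{T-1}a_{st}\,\rho^{2(r-s)}\Big(1+\frac{\mathbf 1_{t=r}}{4n}\Big)\in[1,C].$$
Fix an even, compactly supported density $p$ on $\mathbb R^n$ with covariance $I$ and with $\sqrt p$ continuously differentiable.

For the burst $(s,t)$, draw a scenario $i\sim\mu$. Then draw a *label* $\Lambda\in\{\pm\frac1{2n}\}^{n\times n}$ according to
$$\Pr(\Lambda\mid i)=2^{-n^2}\big(1+4n^2\operatorname{tr}(m_i^\top\Lambda)\big),\qquad m_i=\frac{\sqrt{\chi_t\chi_s}}{\omega(t-s)}(N_i)_{ts}.\tag{12}$$
We have $\|\Lambda\|\le\frac12$ and $\mathbb E[\Lambda\mid i]=m_i$. The marginal law of $\Lambda$ is uniform, and
$$|\Pr(i\mid\Lambda)-\mu_i|\le C\delta^{3/4}\mu_i.$$
Independently of $(i,\Lambda)$, draw i.i.d. vectors $\zeta_s,\dots,\zeta_{T-1}$ with density $p$.

Let $\mathcal G_r$ be the trivial $\sigma$-field for $r\le t$, and $\sigma(\Lambda)$ for $r>t$. Put $\mathcal F_r=\mathcal G_r\vee\sigma(\zeta_{<r})$. For a matrix $X$ depending on $\Lambda$, define
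$$(\Pi X)_{rj}=\mathbf 1_{s\le j<r}\,\mathbb E[X_{rj}\mid\mathcal G_r].$$
Then $\Pi^2=\Pi$ and $\mathbb E[(X\zeta)_r\mid\mathcal F_r]=((\Pi X)\zeta)_r$.

The basic shape of the burst is
$$Y^0_{rj}=\chi_r^{-1/2}\rho^{r-s}\big(\mathbf 1_{r=j}I+\mathbf 1_{r=t,\,j=s}\Lambda\big),\qquad r,j\ge s,$$
with all other blocks zero. It satisfies $\Pi Y^0=0$. To correct it, define
$$D_\Lambda=U_N^\dagger\big(\mathbb E[H_i^\top M^iZ\mid\Lambda](I+N)-U_N\big).$$
By (10) and the bound on $\Pr(i\mid\Lambda)$,
$$\mathbb E[H_i^\top M^iZ\mid\Lambda](I+N)=U_N(I+D_\Lambda),\qquad D_\Lambda=O(\delta^{3/4}).\tag{13}$$

Let $Y$ solve $Y=Y^0-\Pi(D_\Lambda Y)$. To see that it exists, introduce the envelope
$$e_{rj}=\rho^{j-s}\omega(r-j)+\mathbf 1_{j=s}\,\rho^{t-s}\omega(r-t),\qquad j\ge s.$$
Consider a bound $\|X_{rj}\|\le e_{rj}$ valid for all labels. The map $\Pi$ preserves it, and left multiplication by $D_\Lambda$ multiplies it by at most $C\delta^{3/4}$. The Neumann series therefore converges, and
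$$\|Y^0_{rj}\|+\|Y_{rj}\|\le Ce_{rj},\qquad\|Y_{rj}-Y^0_{rj}\|\le C\delta^{3/4}e_{rj}.\tag{14}$$
The matrix $Y$ is lower triangular, and its row $r$ is $\mathcal G_{r+1}$-measurable.

The burst is
$$y=(I+N)Y\zeta,\qquad \xi^{st}=(I-\Delta_iZ)y.\tag{15}$$
It is bounded, vanishes before time $s$, and has mean zero in every scenario.

By construction $\Pi((I+D_\Lambda)Y)=0$. Using (13), upper triangularity of $U_N$ and the tower property, we obtain
$$\mathbb E[g_r\mid\mathcal F_r]=\sum_{k\ge r}(U_N)_{rk}\,\mathbb E\big[((I+D_\Lambda)Y\zeta)_k\mid\mathcal F_r\big]=0,\qquad r\ge s.\tag{16}$$

Equation (16) rules out any gain from passive inference. A controller can still learn about $i$ by probing, through the term $E_id$ in (11). Lemma 1 in the Appendix shows that this does not pay either, so that $Z$ is optimal against every burst.

### C. Matching the covariance

We claim that $N$ and the $N_i$ can be chosen so that
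$$\Sigma_i:=\sum_{s\le t}a_{st}\,\mathbb E[\xi^{st}(\xi^{st})^\top\mid i]=I\quad\text{for every }i.\tag{17}$$

The perturbation in (12) is odd in $\Lambda$, so $\mathbb E[\Lambda\Lambda^\top\mid i]=I/(4n)$. The definitions of $\chi_r$ and $m_i$ then give
$$\sum_{s\le t}a_{st}\,\mathbb E[Y^0Y^{0\top}\mid i]=I+N_i+N_i^\top.$$
Next,
$$\sum_{s\le t}a_{st}\sum_{j\ge s}e_{rj}e_{r'j}\le C\omega(r-r').$$
To check this, expand the product. The two like terms are bounded by $C\,\omega*\omega$. The two cross terms are bounded by $\omega*\omega*\omega$, because $a_{st}\rho^{t-s}=\omega(t-s)$.

Together with (12) and (14), this gives
$$\sum_{s\le t}a_{st}\,\mathbb E[YY^\top-Y^0Y^{0\top}\mid i]=\Gamma+O(\delta^{3/2}).$$
Here $\Gamma=O(\delta^{3/4})$ is the same sum under uniform labels, so it does not depend on $i$. From (15),
$$\Sigma_i=I+(N+N_i)+(N+N_i)^\top+\Gamma+O(\delta).$$

Write the last two terms as $V_i+V_i^\top$, where $V_i$ consists of their strictly lower part and half of their diagonal blocks. With $\bar V=\sum_i\mu_iV_i$, we have $\bar V=O(\delta^{3/4})$ and $V_i-\bar V=O(\delta)$. For small $\delta$, the map
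$$(N,(N_i))\longmapsto(-\bar V,(\bar V-V_i))$$
therefore sends the compact convex set of allowed choices into itself. It is continuous, since all the Neumann series converge uniformly. Brouwer's theorem gives a fixed point. There $N+N_i+V_i=0$ for every $i$, which is (17). We use this choice from now on.

### D. Final noise distribution

It remains to prevent the controller from learning before a burst begins.

**Proposition 1** *(Weighted dominance).* Let Assumptions 1 and 2 hold, let $\delta$ be small, and let $\mu$ be as in Section III-A. The linear controller $Z=O(1)$ constructed above satisfies
$$\sum_i\mu_iJ_{l_i}(Z,\theta_i)\le\sum_i\mu_iJ_{l_i}(\pi,\theta_i)\quad\text{for every controller }\pi.$$

*Proof.* Fix $\pi$ and $\eta\in(0,1)$.

*Hiding the past.* Let the prefix $\xi^{\mathrm{pre},s}$ have independent blocks $\mathcal N(0,\sigma_r^2I)$ for $r<s$, and zero blocks afterwards. Let $\mathbb P_i$ be the resulting law of the history $(\text{seed},\hat y_{<s})$ in scenario $i$. Let $\mathbb P_*$ be the law of $(\text{seed},\xi^{\mathrm{pre},s}_{<s})$.

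By (7), $\hat y_r=\xi_r+\phi_{ir}$, where $\phi_{ir}$ is a finite function of the seed and $\hat y_{<r}$. Comparing Gaussian kernels one step at a time,
$$\operatorname{TV}(\mathbb P_i,\mathbb P_*)\le\sum_{r<s}\mathbb E_*\min\{1,|\phi_{ir}|/\sigma_r\}.$$
By dominated convergence, choosing $\sigma_0,\sigma_1,\dots$ successively large makes these distances arbitrarily small. Since there are finitely many scenarios, we can arrange that the measure $\min_i\mathbb P_i$ has mass at least $1-\eta$.

*Adding a burst.* Apply $\xi=\xi^{\mathrm{pre},s}+\kappa\xi^{st}$, with the two parts independent. Fix a history. It determines $d_{<s}$ and, in each scenario, the prefix. After all signals are divided by $\kappa$, these quantities contribute to (11) only deterministic vectors that tend to zero as $\kappa\to\infty$. Lemma 1 therefore applies to the remaining deviation, with $\varepsilon\to0$.

Costs are nonnegative, so replacing each $\mathbb P_i$ by $\min_i\mathbb P_i$ can only lower them. Fatou's lemma gives
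$$\liminf_{\kappa\to\infty}\kappa^{-2}\sum_i\mu_i\,\mathbb E\big[|z|_{M^i}^2\mid i\big]\ge(1-\eta)\,\mathbb E|Zy|_{M^i}^2.\tag{18}$$

*Forming an admissible law.* Define the measure
$$\mathfrak m_i=(1-\eta)\kappa^{-2}\sum_{s\le t}a_{st}\operatorname{Law}\big(\xi^{\mathrm{pre},s}+\kappa\xi^{st}\mid i\big).$$
Its first moment is zero and its mass tends to zero. By (17), its second moment tends to $(1-\eta)I$. For large $\kappa$, adding a centred Gaussian measure with the missing mass and second moment produces an admissible law. Hence $J_{l_i}(\pi,\theta_i)$ is at least the expected cost integrated against $\mathfrak m_i$.

Summing (18) and using (8), (15) and (17),
$$\sum_i\mu_iJ_{l_i}(\pi,\theta_i)\ge(1-\eta)^2\sum_{s\le t}a_{st}\,\mathbb E|Zy|^2_{M^i}=(1-\eta)^2\sum_i\mu_iJ_{l_i}(Z,\theta_i).$$
Let $\eta\to0$. ∎

## IV. Analysis of closed-loop properties

### A. Dominance of linear feedback

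**Theorem 1** *(Simultaneous dominance).* Let Assumptions 1 and 2 hold. There is $\delta_0>0$, depending only on the data and not on $T$, such that the following holds for $\delta\le\delta_0$. For every feasible controller $\pi$ there is a feasible linear controller $Z^*$ with
$$J_0(Z^*,\theta)\le J_0(\pi,\theta)\qquad\text{for all }\theta\in\Theta.$$

*Proof.* Let $Z_K$ represent $u_k=Kx_k$. By (8), for small $\delta$ and all $\theta\in\Theta$,
$$J_0(Z_K,\theta)\le2c_KT,\qquad J_l(Z_K,\theta)\le(1-\gamma/2)T\quad(l\ge1).\tag{19}$$
Let $\mathcal B$ be the set of linear controllers with $\|Z\|_\omega\le C$, where $C$ is large enough to include $Z_K$ and every controller supplied by Proposition 1. This set is compact and convex.

Each $\theta$ imposes closed conditions on $Z\in\mathcal B$, so it suffices to treat finite $\Theta$. If $J_0(\pi,\theta)=\infty$ for all $\theta$, take $Z_K$. Otherwise define
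$$\mathcal L(Z;\nu,\lambda)=\sum_\theta\nu_\theta\big[J_0(Z,\theta)-J_0(\pi,\theta)\big]+\sum_{\theta,\,l\ge1}\lambda_{\theta l}\big[J_l(Z,\theta)-T\big].$$
Here $\nu$ is a probability vector on the parameters with finite $J_0(\pi,\theta)$, and $\lambda\ge0$ has total mass at most $\bar\lambda$.

Normalizing $(\nu,\lambda)$ gives a scenario distribution covered by Proposition 1. Since $\pi$ is feasible, $\min_{\mathcal B}\mathcal L(\cdot;\nu,\lambda)\le0$ for every $(\nu,\lambda)$.

By Lemma 2, $\mathcal L$ is convex in $Z$. It is continuous, and affine in $(\nu,\lambda)$. The minimax theorem gives a saddle point $(Z^*;\nu^*,\lambda^*)$, and $\mathcal L(Z^*;\nu,\lambda)\le0$ for all $(\nu,\lambda)$. Taking $\lambda=0$ and point masses for $\nu$ proves the cost inequalities.

Suppose that $Z^*$ violates a constraint. The maximizer $\lambda^*$ then has mass $\bar\lambda$ and is supported on violated constraints. By (19),
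$$\mathcal L(Z^*;\nu^*,\lambda^*)-\mathcal L(Z_K;\nu^*,\lambda^*)>-2c_KT+\bar\lambda\gamma T/2=0.$$
This contradicts the minimality of $Z^*$. ∎

**Remark 2 (Synthesis).** Let $\Theta$ be finite, and let $b(\theta)$ be any benchmark, such as the optimal known-model cost. Replace $J_0(\pi,\theta)$ by $b(\theta)$ in $\mathcal L$. A saddle point of this finite-dimensional convex–concave function then minimizes $\max_\theta[J_0(\pi,\theta)-b(\theta)]$ over all feasible causal controllers.

### B. Average asymptotic cost

Suppose that $F_{kt}=F_{k-t}$. For a sequence of controllers $\pi=(\pi_T)$, one for each horizon, put
$$\bar J_0(\pi,\theta)=\limsup_{T\to\infty}\frac1TJ_0(\pi_T,\theta).$$
A single infinite-horizon controller is a special case. As in (2), the worst-case law may depend on $T$.

**Theorem 2** *(Reduction to robust $H_2$ control).* Let $F_{kt}=F_{k-t}$, and let Assumptions 1 and 2 hold for all $T$ with the same data. There is $\delta_0>0$, depending only on the data, such that the following holds for $\delta\le\delta_0$. If every $\pi_T$ is feasible, there is a linear time-invariant controller
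$$u_k=Kx_k+\sum_{j=1}^k\ell_j\hat y_{k-j},\qquad\|\ell_j\|\le C\omega(j),\tag{20}$$
such that, for every $\theta\in\Theta$:

1. the closed loop is exponentially stable and satisfies (4) at every time-step;
2. its average cost, which is the squared $H_2$ norm from $\xi$ to $M_0^{1/2}z$, is at most $\bar J_0(\pi,\theta)$.

*Proof.* See Appendix A. ∎

For the weight $M_0$, let $P(\theta)$ and $K(\theta)$ be the stationary Riccati matrix and optimal gain of the model $\theta$.

**Corollary 1** *(The cost of mismatch persists).* Let $q=0$, let $(A_0,B_0)$ be stabilizable with $B_0$ of full column rank, and let the noise be uncorrelated with covariance $\Sigma_w\succ0$. For small $\delta$, every $\pi$ and all $\theta_1,\theta_2\in\Theta$ satisfy
$$\max_{i=1,2}\big[\bar J_0(\pi,\theta_i)-\operatorname{tr}(P(\theta_i)\Sigma_w)\big]\ge\tfrac14\lambda_{\min}(R_0)\lambda_{\min}(\Sigma_w)\,\|K(\theta_1)-K(\theta_2)\|_F^2.$$

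*Proof.* By Theorem 2 it suffices to consider (20). Completing squares, its excess cost is at least the stationary value of $\mathbb E|u_k-K(\theta)x_k|_{R_0}^2$. The coefficient of $w_{k-1}$ in $u_k-K(\theta)x_k$ is $K+\ell_1F_0^{-1}-K(\theta)$. For one of the two models, its Frobenius norm is at least $\frac12\|K(\theta_1)-K(\theta_2)\|_F$. ∎

In this setting, minimax regret therefore grows linearly as soon as two models have different optimal gains. When the gain varies to first order over $\Theta$, no learning scheme removes a term quadratic in the diameter of $\Theta$.

**Remark 3 (Conditional value-at-risk constraints).** For $X\ge0$ and $\epsilon\in(0,1)$, let $\operatorname{CVaR}_\epsilon(X)=\inf_{b\ge0}\{b+\mathbb E(X-b)_+/\epsilon\}$. Both theorems remain true if $\pi$, instead of (3), satisfies $\operatorname{CVaR}_\epsilon(|z_k|_{M_l}^2)\le1/\epsilon$ for all $k$, $l\ge1$, $\theta$ and admissible laws. Constraints of this type are used in [19]. Indeed, the integral of $X$ over an event of probability at most $\epsilon$ is at most $\epsilon\operatorname{CVaR}_\epsilon(X)$. The proofs use feasibility of $\pi$ only to bound integrals against $\mathfrak m_i$, whose mass tends to zero. The controller (20) meets these constraints as well, since (4) implies them.

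## V. Illustrative examples

### A. Large parametric uncertainty

Some bound on $\delta$ is necessary. The following example is in the spirit of [5]. Let $x_{k+1}=ax_k+u_k+w_k$ with $|a|\le\delta$ and $\delta>2$. Take $F=I$, $M_0=I$ and $q=0$.

Under any linear controller, the coefficient of $w_0$ in $x_T$ is a monic polynomial of degree $T-1$ in $a$. Chebyshev's bound for monic polynomials gives, for $T\ge2$,
$$\sup_{|a|\le\delta}J_0(Z,a)\ge4(\delta/2)^{2(T-1)}.$$

Now use $u_k=-\hat a_kx_k$. Here $\hat a_k$ is the projection of $(x_k-u_{k-1})/x_{k-1}$ onto $[-\delta,\delta]$, and is zero when the quotient is undefined. Then
$$|a-\hat a_k|\le2\delta,\qquad |a-\hat a_k||x_{k-1}|\le|w_{k-1}|,\qquad|x_k|\le2\delta|x_{k-1}|+|w_{k-1}|.$$
Consequently $|x_{k+1}|\le|w_k|+4\delta|w_{k-1}|$. The cost of this controller grows linearly in $T$, so for large $T$ no linear controller matches it.

### B. Uniformly square integrable noise

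Additional tail information also changes the answer. In the setting of Corollary 1, let $(A_0,B_0)$ be controllable. Keep only the admissible laws with
$$\mathbb E\big[|w_k|^2\mathbf 1_{|w_k|>b}\big]\le\psi(b)\quad\text{for all }k\text{ and }b,$$
where $\psi(b)\to0$ as $b\to\infty$. For small $\delta$, a standard periodic experiment then attains the average cost $\operatorname{tr}(P(\theta)\Sigma_w)$, uniformly over $\theta$ and these laws.

By controllability, there is a periodic signal $v$ for which the noise-free nominal periodic orbit under $u=Kx+v$ has pairs $(x_k,u_k)$ spanning $\mathbb R^{n+m}$. This property holds uniformly for nearby $\theta$. Apply this input for $\lceil\sqrt T\rceil$ periods, at cost $O(\sqrt T)$, and average the data over periods, phase by phase. Since the noise is uncorrelated and the loop is stable, the averaged noise tends to zero and the averaged regressors tend to the periodic orbit, uniformly in mean square. Least squares, projected onto the ball $\|\theta-\theta_0\|\le\delta$, therefore gives $\mathbb E\|\hat\theta-\theta\|^2\to0$ uniformly.

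Afterwards use $u_k=K(\hat\theta)x_k$. For small $\delta$, all matrices $A+BK(\hat\theta)$ are contractions in the norm defined by $P(\theta_0)$. The state differs from the one produced by $K(\theta)$ by a decaying transient plus at most $C\|\hat\theta-\theta\|\sum_{j<k}\rho_2^{k-j}|w_j|$, for some $\rho_2<1$. Finally,
$$\mathbb E\big[\|\hat\theta-\theta\|^2|w_j|^2\big]\le b^2\,\mathbb E\|\hat\theta-\theta\|^2+4\delta^2\psi(b).$$
Letting $T\to\infty$ and then $b\to\infty$ proves the claim.

## VI. Conclusions

Under Assumptions 1 and 2, and below a horizon-independent uncertainty radius, adaptation cannot improve worst-case quadratic guarantees that rest on two moments of the noise. This holds with active second-moment constraints, and at all parameter values simultaneously. Within this regime, a learning extension of [1] needs more information on the noise to certify a lower cost under the same second-moment constraints. The radius $\delta_0$ has not been optimized, and its sharp value is open. The results concern regulation with second-moment or CVaR constraints. No claim is made about optimality under the exact chance constraints for which these are sufficient conditions.

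## VII. Appendix

### A. Proof of Theorem 2

Let $H_K$ be the nominal response of $z$ to $u-Kx$. Every $Z\in\mathcal B$ has the form $Z_K+H_KL$, with $L$ strictly lower triangular and $\|L\|_\omega\le C_1$, where $C_1$ depends only on the data.

Let $\mathcal B_\infty$ be the set of sequences with $\|\ell_j\|\le C_1\omega(j)$. It is convex and compact in $\ell^1$. For small $\delta$, a Neumann series shows that each corresponding controller (20) has an exponentially decaying closed-loop impulse response for every $\theta$. Its average costs $\bar J_l(\ell,\theta)$ are squared $H_2$ norms, and are continuous in $\ell$.

We first prove the stationary version of Proposition 1. Fix $\mu$, and let $L^{(T)}$ represent the controller of that proposition for the horizon $T$. In (8), replace the Toeplitz matrices $Z_K$, $H_K$ and $\Delta_\theta$ by their $T$-periodic, block circulant versions. Call the result $J_l^\circ(L,\theta)$.

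Each replacement has trace norm at most $C\sum_{k\ge1}k\,\omega(k)\le C$. All spectral norms involved are bounded, and $\|\Delta_\theta Z\|\le\frac12$ in both versions. The resolvent identity therefore gives $|J_l^\circ-J_l|\le C$.

The function $\sum_i\mu_iJ^\circ_{l_i}(\cdot,\theta_i)$ is invariant under simultaneous cyclic shifts of the block rows and columns of $L$. By Lemma 2 it is convex on a spectral-norm ball containing all shifts of $L^{(T)}$. Averaging over the shifts therefore does not increase it. The average is circulant, with coefficients
$$\ell_j^{(T)}=\frac1T\sum_{r=j}^{T-1}L^{(T)}_{r,r-j},\qquad1\le j<T.$$

Extend these coefficients by zero, and pass to a subsequence converging to some $\ell\in\mathcal B_\infty$. For a circulant controller, $J_l^\circ/T$ is the Riemann sum of the $H_2$ integral at the $T$-th roots of unity. The integrands converge uniformly to a continuous limit. Hence
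$$\sum_i\mu_i\bar J_{l_i}(\ell,\theta_i)\le\sum_{i:\,l_i=0}\mu_i\bar J_0(\pi,\theta_i)+\sum_{i:\,l_i\ge1}\mu_i.$$

The left side is convex on $\mathcal B_\infty$, being a pointwise limit of the convex circulant costs divided by $T$. The sequence $\ell=0$ satisfies (19) with $\bar J_l$ in place of $J_l/T$. The saddle-point argument of Theorem 1 now applies on $\mathcal B_\infty$. It gives $\ell^*$ with
$$\bar J_0(\ell^*,\theta)\le\bar J_0(\pi,\theta),\qquad\bar J_l(\ell^*,\theta)\le1\quad(l\ge1)$$
for all $\theta\in\Theta$. Since $x_0=0$, the quantity $\mathbb E|z_k|_{M_l}^2$ is a partial sum of the nonnegative series defining $\bar J_l(\ell^*,\theta)$. This proves (4). ∎

### B. Lemmas

**Lemma 1** *(Probing does not pay during a burst).* Let $\delta$ be small and fix a burst $(s,t)$. Suppose that
$$\hat y=y+E_id+b_i,\qquad z=Zy+H_id+b_i',$$
where $b_i,b_i'$ are deterministic vectors of norm at most $\varepsilon\le1$. Suppose that $d_r=0$ for $r<s$, and that $d_r$ is a Borel function of $\hat y_s,\dots,\hat y_{r-1}$ for $r\ge s$. Then, with the expectation also taken over $i\sim\mu$,
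$$\mathbb E|z|_{M^i}^2\ge\mathbb E|Zy|_{M^i}^2-C_T\varepsilon.$$

*Proof.* By Minkowski's inequality, it suffices to treat $b_i'=0$ and obtain the error $C_T\varepsilon^2$. All signals and matrices below are restricted to times $r\ge s$.

*Step 1: stopping.* Let $\mathcal O_r=\mathcal G_r\vee\sigma(\hat y_{<r})$, and let $\mu^r$ be the posterior of $i$ given $\mathcal O_r$. Choose $c_0>0$, depending only on the data, such that $\|\mu^r-\mu\|_1\le c_0$ implies $\sum_i\mu^r_iM^i\succeq c_0I$. Let $\tau$ be the first time at which $\|\mu^r-\mu\|_1>c_0$, with $\tau=T$ if there is none.

Replace $d_r$ by $d_r\mathbf 1_{r<\tau}$. The observations before $\tau$, and hence the posteriors up to $\tau$, are unchanged. So are $\tau$ and the $z_r$ with $r<\tau$. The new deviation is adapted to the new observations $\mathcal O_r$. We work with it from now on, and bound $\sum_{r<\tau}|z_r|_{M^i}^2$ from below. Put $\alpha_r=\mathbb E|d_r|^2$ and $\alpha=\sum_r\alpha_r$.

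*Step 2: the quadratic term.* The vector $(Hd)_r$ is $\mathcal O_r$-measurable. On $\{r<\tau\}$,
$$\mathbb E\big[|(H_id)_r|_{M^i}^2\mid\mathcal O_r\big]\ge\tfrac{c_0}2|(Hd)_r|^2-C\max_i|(ZE_id)_r|^2.$$
We recover $d_r$ as $u_r-K_rx_r$ from the blocks $r-1$ and $r$ of $Hd$. Thus $\sum_{r<\tau}|(Hd)_r|^2\ge c|d|^2$. The subtracted terms sum to at most $C\delta^2|d|^2$. Therefore
$$\mathbb E\sum_{r<\tau}|(H_id)_r|_{M^i}^2\ge c\alpha.\tag{21}$$
If $\alpha=\infty$, the cost is infinite because $Zy$ is bounded. Assume $\alpha<\infty$.

*Step 3: the information gained.* Let $\mathcal D=\operatorname{diag}(\rho^{r-s}I)$. For every $X$, we have $\|\mathcal D^{-1}X\mathcal D\|\le C\|X\|_\omega$. Moreover,
$$\rho^{-(r-s)}e_{rj}\le(1+|r-j|)^{-2}+\mathbf 1_{j=s}(1+|r-t|)^{-2},\tag{22}$$
and the right side has bounded row and column sums. By (14), $\|\mathcal D^{-1}(Y-Y^0)\|\le C\delta^{3/4}$. Since $\|\Lambda\|\le\frac12$, it follows that $\|(\mathcal D^{-1}Y)^{-1}\|\le C$.

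Define
$$\hat\zeta=Y^{-1}(I+N)^{-1}\hat y=\zeta+h^i,\qquad h^i=Y^{-1}(I+N)^{-1}(E_id+b_i).$$
All these matrices are lower triangular, so
$$\max_i|h^i_{<r}|^2\le C\delta^2\sum_{k<r}\rho^{-2(k-s)}|d_k|^2+C_T\varepsilon^2.$$
Let $\beta_r$ be the expectation of the right side. Summing a geometric series,
$$\sum_r\rho^{2(r-s)}\beta_r\le C\delta^2\alpha+C_T\varepsilon^2.\tag{23}$$

Fix $r$ and condition on $\mathcal G_r$. Let $\mu'$ be the conditional law of $i$. Write $\operatorname{Av}$ for the average with weights $\mu'_i\mu'_{i'}$, followed by expectation over $\mathcal G_r$.

Observing $\hat y_{<r}$ is now equivalent to observing $\hat\zeta_{<r}$, and for $j<r$ the shift $h_j^i$ is a function of $\hat\zeta_{<j}$. In scenario $i$, the density of $\hat\zeta_{<r}$ is therefore
$$p_i=\prod_{j=s}^{r-1}p(\hat\zeta_j-h_j^i).$$
Smoothness of $\sqrt p$ gives $1-\int\sqrt{p(\cdot-h)\,p(\cdot-h')}\le C|h-h'|^2$. Telescope the Hellinger affinities over $j$, and bound each geometric mean of densities by the arithmetic mean. This yields
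$$\operatorname{Av}\int(\sqrt{p_i}-\sqrt{p_{i'}})^2\le C\operatorname{Av}\int|h^i_{<r}-h^{i'}_{<r}|^2(p_i+p_{i'})\le C\beta_r.\tag{24}$$

Let $\bar p=\sum_i\mu_i'p_i$. Bayes' formula gives
$$\|\mu^r-\mu'\|_1\le\sum_{i,i'}\mu_i'\mu_{i'}'\,|p_i-p_{i'}|/\bar p.$$
By Cauchy–Schwarz and (24), $\mathbb E\|\mu^r-\mu'\|_1^2\le C\beta_r$. Since $\|\mu'-\mu\|_1\le C\delta^{3/4}\le c_0/2$, Markov's inequality gives $\Pr(\tau=r)\le C\beta_r$ for $r<T$. With $\vartheta=\rho^{\tau-s}\mathbf 1_{\tau<T}$, (23) implies
$$\mathbb E\vartheta^2\le C\delta^2\alpha+C_T\varepsilon^2.\tag{25}$$

*Step 4: the linear term.* We have $\mathbb E[g_r\mid i,\mathcal F_r]=\Xi_i\zeta_{<r}$ for $\mathcal G_r$-measurable linear maps $\Xi_i$. By (14) and (22), $|\Xi_ix|\le C\rho^{r-s}\max_j|x_j|$ for every $x$. By (16), $\sum_i\mu_i'\Xi_i=0$.

Given $i$ and $\mathcal F_r$, the deviation $d_r$ is determined. As a function of $\hat\zeta_{<r}$, it does not depend on $i$. Consequently
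$$\mathbb E\,d_r^\top g_r=\operatorname{Av}\int d_r^\top\Xi_i\Big[(\hat\zeta-h^i)_{<r}\,p_i-(\hat\zeta-h^{i'})_{<r}\,p_{i'}\Big].$$
The blocks of $(\hat\zeta-h^i)_{<r}$ are bounded on the support of $p_i$. Distinguishing which of the two densities is larger, each block of the bracket has norm at most
$$C|p_i-p_{i'}|+|h^i_{<r}-h^{i'}_{<r}|\min(p_i,p_{i'}).$$
Cauchy–Schwarz and (24) give $|\mathbb E\,d_r^\top g_r|\le C\rho^{r-s}\sqrt{\alpha_r\beta_r}$. Summing and using (23),
$$|\mathbb E\,d^\top g|\le C\delta\alpha+C_T\varepsilon\sqrt\alpha.\tag{26}$$

*Step 5: conclusion.* By (14) and (22), $|(Zy)_r|\le C\rho^{r-s}$. Expanding the square and restoring the terms with $r\ge\tau$,
$$\sum_{r<\tau}|z_r|_{M^i}^2\ge|Zy|_{M^i}^2+2d^\top g+\sum_{r<\tau}|(H_id)_r|_{M^i}^2-C\big(\vartheta^2+\vartheta|d|\big).$$
By (21), (25) and (26), the expectation of the right side is at least
$$\mathbb E|Zy|_{M^i}^2+(c-C\delta)\alpha-C_T\varepsilon\sqrt\alpha-C_T\varepsilon^2.$$
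For small $\delta$, minimizing over $\alpha\ge0$ leaves an error of at most $C_T\varepsilon^2$. ∎

**Lemma 2** *(Convexity).* Fix $C_2>0$, and let $\mu$ be as in Section III-A. Suppose that $\|\Delta_i\|\le C\delta$. For $\delta$ below a threshold depending only on $C_2$ and the data, the function
$$Z\longmapsto\sum_i\mu_i\|(M^i)^{1/2}Z(I-\Delta_iZ)^{-1}\|_F^2$$
is convex on $\{\|Z\|\le C_2\}$. No triangularity is required.

*Proof.* Let $X=Z(I-\Delta Z)^{-1}$, and differentiate along a line with direction $\dot Z$:
$$\dot X=(I-Z\Delta)^{-1}\dot Z(I-\Delta Z)^{-1},\qquad\ddot X=2\dot X\Delta\dot Z(I-\Delta Z)^{-1}.$$
For small $\delta$, we have $\|X\|\le C$ and $\|\dot X\|_F\ge c\|\dot Z\|_F$. The trace norm of $\ddot X$ is at most $C\delta\|\dot Z\|_F^2$.

The second derivative of $\|M^{1/2}X\|_F^2$ is
$$2\|M^{1/2}\dot X\|_F^2+2\operatorname{tr}(X^\top M\ddot X).$$
It is at least $-C\delta\|\dot Z\|_F^2$ for every $M_l$, and at least $(c-C\delta)\|\dot Z\|_F^2$ for $M_0$. The scenarios with weight $M_0$ have probability at least $1/(1+\bar\lambda)$, so the weighted sum is nonnegative for small $\delta$. ∎
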